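\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\eps}{\varepsilon}

\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Interacting Gaussian distributions on symmetric spaces, the tenfold way, and universality at large $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
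\maketitle

\begin{abstract}
A Riemannian Gaussian distribution on $N\times N$ covariance matrices has the same large $N$ limit whether the entries are real, complex or quaternionic. This universality rests on a reduction to eigenvalues, which is lost when Gaussians interact, as they do in a posterior distribution or a Markov field. We study interacting Gaussians on an arbitrary fixed finite graph, with variances of order $1/N$ and with some vertices pinned to data whose logarithms are bounded in norm and have convergent joint moments. For five of the ten classical families of non-compact symmetric spaces, including real positive definite matrices, we prove that the joint moments and the free energy converge at every value of the 't~Hooft couplings, to limits which do not depend on the family. For the five chiral families, taken with square blocks and including the Siegel domain, we obtain the same limiting moments under the assumption that certain signed traces vanish. Estimation needs no such assumption. In all ten families, the Bayes risk on a fixed tree, and the least risk of an equivariant estimator of the mean from a fixed number of samples, converge to universal limits. These are attained to any accuracy with a number of matrix operations independent of $N$. The proof combines a logarithmic Sobolev inequality for complex matrices with a dynamical argument that carries its consequences to the other nine families.
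\end{abstract}

\section{Introduction}

This paper concerns the large $N$ limit of several Riemannian Gaussian distributions which are coupled to one another. We first explain where such couplings come from, and then describe what is proved about them.

\subsection{Motivation}

The Gaussian distribution with mean $\bar x$ on a symmetric space $M$ has density $Z_M(\sigma)^{-1}\exp(-d^2(x,\bar x)/2\sigma^2)$ with respect to the Riemannian volume. It is a basic model for data in the space of symmetric positive definite (SPD) matrices, and in the Siegel domain, which describes block-Toeplitz covariance matrices \cite{Sa16,Sa17}. Motivated by recordings from hundreds of sensors, Heuveline, Said and Mostajeran \cite{HSM} studied the \textbf{planar limit}, where the matrix size $N$ grows with $N\sigma^2$ fixed. They observed a \textbf{universality}: the real case, which matters in practice, has the same limit as the exactly solvable complex case. They found a similar coincidence between the Siegel domain and the class DIII. Further results on $Z_M$ are in \cite{ST,SHM,Sa25}.

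These works integrate over the eigenvalues of one matrix. Inference leads to integrals of a different kind. Given observations $x_1,\dots,x_m$, the posterior density of the mean for the invariant prior is proportional to
\begin{align}\label{eq:post}
\exp\Big(-\frac1{2\sigma^2}\sum_{j=1}^m d^2(x,x_j)\Big),
\end{align}
which depends on the eigenvectors of $x$. Tracking a covariance matrix over time couples a chain of unknown matrices. Smoothing a tensor field, as in \cite{PFA}, couples the matrices on a grid. All of these are \textbf{multi-matrix models}.

For multi-matrix models, even the existence of a planar limit is known only in special situations. These include small perturbations of a quadratic potential \cite{GMS06}, convex potentials \cite{GS,Je}, models that reduce to spherical integrals, and some models at low temperature; see \cite{GMS22} and its introduction. The energy in \eqref{eq:post} is geodesically convex, but the negative Ricci curvature of $M$ is of the same order. For a single complex Gaussian, the Bakry--\'Emery criterion already fails when $N\sigma^2\geq2$. In physics, the agreement of orthogonal, unitary and symplectic models is derived from their common planar diagrams and loop equations \cite{Lo,KUY}. Loop equations can have many solutions, so this does not show that the models select the same one.

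\subsection{Outline}

We work with the ten classical families of non-compact symmetric spaces. Five of them are called chiral, and we take these with square blocks. Graphs, couplings and sample sizes stay fixed as $N\to\infty$, and the couplings may be arbitrarily large. The main results are as follows.
\begin{enumerate}
\item In the five non-chiral families, which include real SPD matrices, interacting Gaussians on any finite graph have a limiting joint law and a limiting free energy, provided that the logarithms of the data are bounded and converge in law. The limits are the same in all five families, and there is no first-order phase transition (Theorem \ref{thm:planar}).
\item In the five chiral families, which include the Siegel domain, the joint law has that same limit whenever certain signed traces tend to zero (Theorem \ref{thm:planar}).
\item In all ten families, and with no further assumption, the Bayes risk for Gaussian models on trees has a common limit. So has the optimal risk for equivariant estimation of the mean from $m$ samples. Both are attained up to $\eps$ by a procedure whose number of matrix operations does not depend on $N$ (Theorem \ref{thm:risk} and Corollary \ref{cor:mean}).
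\end{enumerate}

Section \ref{sec:setup} defines the models. Section \ref{sec:finite} proves transport and logarithmic Sobolev inequalities for complex matrices. Its starting point is Berndtsson's complex Pr\'ekopa theorem \cite{Be}, which Berman and Berndtsson \cite{BB} formulated for compact groups and applied to complex symmetric spaces. Deducing transport inequalities from inequalities of Pr\'ekopa type is a classical idea (see \cite{BL}). Our passage to the logarithmic Sobolev inequality is a localisation scheme in the sense of Chen and Eldan \cite{ChE}.

Section \ref{sec:large} contains the main step, which leaves the complex case. We regard a sample from a real or Siegel model as a starting point for the complex Langevin dynamics. At leading order its moments do not move, because it is in equilibrium for its own dynamics. But the complex dynamics forgets every starting point. Langevin dynamics was used to identify planar limits of convex models by Guionnet and Shlyakhtenko \cite{GS}. Section \ref{sec:risk} treats estimation, and Section \ref{sec:conc} lists what remains open.

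\section{Interacting Gaussian distributions on symmetric spaces}\label{sec:setup}

Write $\Herm_N$ for the Hermitian $N\times N$ matrices and $\tr=N^{-1}\Tr$. For a tuple of matrices $H=(H_v)$, put $|H|^2=\sum_v\tr H_v^*H_v$, and let $\|H\|$ be the largest operator norm of a component. Gradients, Hessians and the Wasserstein distance $W_2$ refer to $|\cdot|$ unless we say otherwise. Constants $c,C$ never depend on $N$.

\subsection{The ten families}

\begin{defi}\label{def:ten}
A \textbf{classical symmetric space} is $M=\exp\p$, where $\p\subset\Herm_N$ is one of the subspaces below and $J$ is the standard symplectic matrix. In the five \textbf{chiral} families on the right, $N=2p$ and $H=\bigl(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\bigr)$ with $B$ a complex $p\times p$ matrix.
\begin{center}\small\upshape
\begin{tabular}{lll|lll}
A & any $H$ & $\GL(N,\mathbb C)/\U(N)$ & AIII & any $B$ & $\U(p,p)/\U(p)^2$\\
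AI & $H=H^T$ & $\GL(N,\mathbb R)/\mathrm O(N)$ & BDI & $B=\bar B$ & $\SO_0(p,p)/\SO(p)^2$\\
AII & $H=JH^TJ^{-1}$ & $\GL(\frac N2,\mathbb H)/\Sp(\frac N2)$ & CII & $B=J\bar BJ^{-1}$ & $\Sp(\frac p2,\frac p2)/\Sp(\frac p2)^2$\\
D & $H=-H^T$ & $\SO(N,\mathbb C)/\SO(N)$ & CI & $B=B^T$ & $\Sp(2p,\mathbb R)/\U(p)$\\
C & $H=-JH^TJ^{-1}$ & $\Sp(N,\mathbb C)/\Sp(\frac N2)$ & DIII & $B=-B^T$ & $\SO^*(2p)/\U(p)$
\end{tabular}
\end{center}
We set $D=\dim\p$. We put $\gamma=\mathrm{diag}(I_p,-I_p)$ in the chiral families and $\gamma=0$ in the others.
\end{defi}

This is the \textbf{tenfold way} \cite{Zi}. Class AI is the space of SPD matrices and CI is the Siegel domain. Limits are taken along the sizes $N\geq4$ for which the family is defined.

Each $\p$ is the fixed space of a group $\Sigma$ of order $1$, $2$ or $4$. Its non-trivial elements are maps $H\mapsto\pm uH^Tu^*$ with $u$ unitary and, in the chiral case, $H\mapsto-\gamma H\gamma$. Through $X=e^H$ they act as isometries on the complex positive definite matrices. Hence $M$ is totally geodesic there, with distance
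\[
d^2(X,X')=N\delta^2(X,X'),\qquad \delta^2(X,X')\coloneqq\tr\log^2(X^{-1/2}X'X^{-1/2}).
\]
The \textbf{congruences} $X\mapsto e^HXe^H$ with $H\in\p$ are isometries of $M$, and they generate a transitive group.

Let $(Y_i)$ be an orthonormal basis of $\p$. For all $N\times N$ matrices $a,b$,
\begin{align}\label{eq:prop}
\frac1D\sum_i\tr(Y_iaY_ib)=\tr a\,\tr b-\tr(\gamma a)\tr(\gamma b)+\frac1N\mathcal B(a,b),
\end{align}
where $\mathcal B$ is bilinear and $|\mathcal B(a,b)|\leq C|a||b|$. Indeed, the sum equals $|\Sigma|^{-1}\sum_{\iota\in\Sigma}\sum_Y\tr(Ya\,\iota(Y)b)$, with $Y$ running over an orthonormal basis of $\Herm_N$. One then uses $\sum_YYaY=N^2(\tr a)I$, $\sum_YYaY^T=Na^T$ and $D=N^2/|\Sigma|+O(N)$.

\begin{rem}
In the diagrammatic language of \cite{HSM}, Equation \eqref{eq:prop} is the propagator. Its first term is the usual double line, and twisted ribbons contribute to the last term. The middle term is of planar order, which is why the chiral families need separate care.
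\end{rem}

\subsection{Gaussian distributions on a graph}

Let $\Gamma$ be a finite graph with $n$ \textbf{free} vertices and a set $\partial$ of \textbf{pinned} vertices, each edge having a free endpoint. Weights $w_e\geq0$ are \textbf{admissible} if every free vertex is joined to $\partial$ by a path of positive weights. The Dirichlet Laplacian $\mathsf L$ is the $n\times n$ matrix of the form $\sum_{e=uv}w_e(c_u-c_v)^2$, where $c=0$ on $\partial$. For admissible weights, its least eigenvalue $\lambda$ is positive.

\begin{defi}\label{def:field}
Fix admissible weights and \textbf{data} $A\in\p^\partial$, and put $X_b=e^{A_b}$ for $b\in\partial$. The \textbf{Gaussian field} on $\Gamma$ is the following probability measure on $M^n$:
\begin{align}\label{eq:field}
\pi(dX)=\frac1{Z_\Gamma}e^{-D\,U(X)}\prod_{v=1}^nd\vol(X_v),\qquad U(X)=\frac12\sum_{e=uv}w_e\,\delta^2(X_u,X_v).
\end{align}
Its \textbf{free energy} is $F_N=D^{-1}\log\big(Z_\Gamma/Z_M(\sigma_0)^n\big)$, where $\sigma_0^2=N/D$.
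\end{defi}

Thus the edge $e$ carries a Gaussian factor of variance $\sigma_e^2=N/(Dw_e)$. Its \textbf{'t~Hooft coupling} $t_e=1/w_e$ equals $N\sigma_e^2$ for complex matrices and is asymptotic to $N\sigma_e^2/2$ for real ones, in agreement with the rescaling in \cite{HSM}. We write $X_v=e^{H_v}$ and also regard $\pi$ as the law of $H\in\p^n$.

From now on $\|A\|\leq a$. Constants may depend on $\Gamma$, on $a$, and on a compact set of admissible weights. The next lemma is proved in Appendix \ref{app:tail}.

\begin{lem}\label{lem:tail}
There are $c,r_0>0$ such that $\pi(\|H\|>x)\leq e^{-cN(x-r_0)}$ for all $x\geq r_0$.
\end{lem}

Fix $r>\max(r_0,a)$, let $\Omega=\{H\in\Herm_N^n:\|H\|\leq r\}$, and let $\mu$ be $\pi$ conditioned on $\Omega$.

\begin{defi}
A sequence of tuples $S$ of Hermitian matrices \textbf{converges in law} if $\tr P(S)$ converges for every non-commutative polynomial $P$. It is \textbf{balanced} if $\tr(\gamma P(S))\to0$ for every $P$. For random tuples, both limits are meant in probability, and the first must be deterministic.
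\end{defi}

In the non-chiral families every sequence is balanced. A \textbf{trace polynomial} is an expression built from matrices and scalars by sums, products and $\tr$. Following the point of view of \cite{Je}, we call a function of Hermitian tuples of all sizes \textbf{approximable} if, on each ball $\|S\|\leq x$, it is a limit of trace polynomials in operator norm, uniformly in $S$ and $N$. This class is closed under sums, products, traces and composition. By the Weierstrass theorem it is also closed under continuous functional calculus. Along a norm-bounded sequence that converges in law, a scalar approximable function has a limit which depends only on the limiting law.

\subsection{The effective potential}

Let $\ell(x)=\log\big(\sinh(x/2)/(x/2)\big)$. For a Hermitian matrix $H$ with eigenvalues $x_i$, put $\Lambda(H)=N^{-2}\sum_{i,j}\ell(x_i-x_j)$. The \textbf{effective potential} on $\Herm_N^n$ is
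\[
V(H)=U(e^H)-\sum_v\Lambda(H_v).
\]
Its formula does not involve the family.

\begin{lem}\label{lem:V}
The map $(H,A)\mapsto\nabla V$ is approximable. On $\Omega$, the gradient $\nabla V$ is bounded for $\|\cdot\|$ and Lipschitz for $|\cdot|$, uniformly in $N$ and $A$. It maps $\p^n$ into $\p^n$. Moreover, $\pi$ has Lebesgue density proportional to $e^{-DV_N}$ on $\p^n$, where $|\nabla V_N-\nabla V|\leq C/N$ on $\Omega\cap\p^n$. In class A, $V_N=V$.
\end{lem}

\begin{proof}
The gradient of $\frac12\delta^2(X,X')$ in the matrix $X$ is
\begin{align}\label{eq:grad}
T=-X^{-1/2}\log(X^{-1/2}X'X^{-1/2})X^{-1/2},
\end{align}
and its gradient in $H=\log X$ is $\int_0^1e^{sH}Te^{(1-s)H}ds$. On any bounded interval we can write $\ell(x)=\int\hat\ell(\xi)e^{i\xi x}d\xi$ with $\hat\ell$ even and rapidly decreasing. Then $\nabla\Lambda(H)=2\int i\xi\,\hat\ell(\xi)e^{i\xi H}\tr(e^{-i\xi H})d\xi$. These formulas show that $\nabla V$ is approximable and bounded. They also give the Lipschitz bound, because $|f(H)-f(H')|\leq\mathrm{Lip}(f)|H-H'|$ for Hermitian matrices. The group $\Sigma$ acts orthogonally, fixes the data and preserves $V$. So the gradient at a fixed point is fixed.

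The Jacobian of $\exp:\p\to M$ is the determinant of $e^{\ell(\ad H)}$ on $\p$. Its logarithm is
\[
\int\hat\ell(\xi)\sum_j\tr\big(Y_je^{i\xi H}Y_je^{-i\xi H}\big)d\xi .
\]
Apply \eqref{eq:prop}. The middle term vanishes, since $BB^*$ and $B^*B$ have the same spectrum. The first term gives $D\Lambda(H)$. The last gives $D/N$ times a function with bounded Lipschitz constant, and it is absent in class A.
\end{proof}

\section{Inequalities at finite $N$ for complex matrices}\label{sec:finite}

In this section we work in class A. Let $R>1$ and $\Omega_R=\{X\in\Herm_N^n:R^{-1}\leq X_v\leq R\}$. Writing $X_v=g_vg_v^*$ lifts the interior of $\Omega_R$ to
\[
\mathcal O=\big\{g\in\GL(N,\mathbb C)^n:\ \|g\|^2<R,\ \|g^{-1}\|^2<R\big\}.
\]
This set is bounded and connected. It is pseudoconvex, being a sublevel set of the plurisubharmonic (\textbf{psh}) exhaustion $\max(\|g\|,\|g^{-1}\|)$ of $\GL(N,\mathbb C)^n$. By the formula for the complex Wishart density, $g\mapsto gg^*$ sends Lebesgue measure to a multiple of Lebesgue measure. We denote the relative entropy by $\Ent(\nu|\rho)$, and the Fisher information by $\mathcal I(\nu|\rho)=\int|\nabla\log(d\nu/d\rho)|^2d\nu$.

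\begin{prop}\label{prop:lsi}
Let $\Phi$ be smooth near $\Omega_R$, and suppose that $\Phi(gg^*)-\kappa|g|^2$ is psh on $\mathcal O$ for some $\kappa>0$. Let $\rho$ be the probability measure on $\Omega_R$ proportional to $e^{-N^2\Phi}dX$.
\begin{enumerate}
\item Every probability measure $\nu$ satisfies $W_2^2(\nu,\rho)\leq\dfrac{8R}{\kappa N^2}\Ent(\nu|\rho)$.
\item If also $\nabla^2\Phi\geq-L$ with $L\geq0$, and $N\geq16R^3/\kappa$, then $\Ent(\nu|\rho)\leq CN^{-2}\mathcal I(\nu|\rho)$, where $C$ depends only on $\kappa,L,R$.
\end{enumerate}
\end{prop}

We need the following known form of Pr\'ekopa's theorem \cite{Be,BB}. For completeness we recall its proof by the method of \cite{CE}.

\begin{lem}\label{lem:prekopa}
Let $\phi(s,g)$ be smooth near $\mathbb R\times\overline{\mathcal O}$ and invariant under $g\mapsto gu$ for $u\in\U(N)^n$. Suppose that $\phi(\mathrm{Re}\,\zeta,g)$ is psh on $\mathbb C\times\mathcal O$, and strictly psh in $g$. Then $s\mapsto\log\int_{\mathcal O}e^{-\phi(s,g)}dg$ is concave.
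\end{lem}

\begin{proof}
The second derivative is $\Var(\dot\phi)-\E\ddot\phi$, for the probability measure proportional to $e^{-\phi}dg$. H\"ormander's estimate on a pseudoconvex domain \cite{Ho,De} says that $\E|f|^2\leq\E|\bar\partial f|^2_{\partial\bar\partial\phi}$ whenever $f$ is orthogonal to all square integrable holomorphic functions. Here the norm is defined by the inverse of the complex Hessian in $g$.

The average of a holomorphic function over $\U(N)^n$ has a complex linear differential which vanishes on $g\,\mathfrak u(N)^n$, so it is constant. The invariant function $f=\dot\phi-\E\dot\phi$ is therefore orthogonal to holomorphic functions. Finally, $|\bar\partial\dot\phi|^2_{\partial\bar\partial\phi}\leq\ddot\phi$, by taking a Schur complement in the complex Hessian in $(\zeta,g)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lsi}]
1) Put $\eta=\kappa/(8R)$. For $y\in\Omega_R$, the complex Hessian of $|gg^*-y|^2$ in the direction $h$ is
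\[
2|hg^*|^2+2\sum_v\tr\big((g_vg_v^*-y_v)h_vh_v^*\big)\leq4R|h|^2.
\]
Let $f$ be continuous on $\Omega_R$, and set
\[
\phi_y(s,g)=N^2\Phi(gg^*)-\eta N^2|gg^*-y|^2-sf(y).
\]
Then $\phi_y-\frac\kappa2N^2|g|^2$ is psh in $(\zeta,g)$. So Lemma \ref{lem:prekopa} applies to $k^{-1}\log\sum_ye^{k\phi_y}$, for $k>0$ and any finite set of points $y$. Let $k\to\infty$, and then let the finite set increase to a dense one. By dominated convergence, the function
\[
\Xi(s)=\log\int e^{f_s}d\rho,\qquad f_s(X)=\min_{y\in\Omega_R}\big[sf(y)+\eta N^2|X-y|^2\big],
\]
is concave. Since $f_0=0$ and $f_s\leq sf$, we have $\Xi(1)\leq s^{-1}\log\int e^{sf}d\rho$ for $0<s<1$. Hence $\Xi(1)\leq\int f\,d\rho$. The variational formula for entropy gives $\int f_1d\nu-\int f\,d\rho\leq\Ent(\nu|\rho)$. By Kantorovich duality, the supremum of the left side over $f$ is $\eta N^2W_2^2(\nu,\rho)$.

2) Given $X$, observe independent complex Gaussian vectors $z_v\in\mathbb C^N$ with covariances $X_v^{-1}$. The likelihood $\mathsf k(z|X)$ is proportional to $\prod_v\det(X_v)e^{-z_v^*X_vz_v}$. Bounding a relative entropy by its symmetrisation gives
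\[
\Ent\big(\mathsf k(\cdot|X)\,\big|\,\mathsf k(\cdot|X')\big)\leq\sum_v\Tr\big(X_v^{-1}(X_v-X_v')X_v'^{-1}(X_v-X'_v)\big)\leq R^2N|X-X'|^2 .
\]
Put $b=8R^3/\kappa$. Joint convexity of entropy and part 1) give $\Ent(\nu\mathsf k|\rho\mathsf k)\leq(b/N)\Ent(\nu|\rho)$ for the two laws of $z$. Let $\nu_z,\rho_z$ be the posteriors. By the chain rule, with $z\sim\nu\mathsf k$,
\begin{align}\label{eq:step}
\E\Ent(\nu_z|\rho_z)\geq(1-b/N)\Ent(\nu|\rho).
\end{align}
After $m$ observations $z^1,\dots,z^m$, the posterior of $\rho$ has potential
\[
\Phi_m=\Phi-\frac mN\sum_v\tr\log X_v+\frac1{N^2}\sum_{j,v}(z_v^j)^*X_vz_v^j .
\]
In terms of $g$, the second term is pluriharmonic and the third is psh. So part 1) holds for every posterior with the same $\kappa$, and \eqref{eq:step} can be iterated.

Take $m=\alpha N$ with $\alpha=\lceil R^2(L+1)\rceil$. Then $\nabla^2\Phi_m\geq-L+\alpha R^{-2}\geq1$ on the convex set $\Omega_R$. The Bakry--\'Emery inequality (see \cite{BL}) gives $\Ent\leq\mathcal I/(2N^2)$ for the final pair of posteriors. Conditioning multiplies $d\nu/d\rho$ by a constant, and the posteriors of $\nu$ average to $\nu$. So the expected Fisher information of that pair is $\mathcal I(\nu|\rho)$. As $(1-b/N)^{-m}\leq e^{2b\alpha}$ for $N\geq2b$, the claim holds with $C=e^{2b\alpha}/2$.
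\end{proof}

\begin{lem}\label{lem:fieldlsi}
In class A, for all large $N$ and uniformly in $\|A\|\leq a$, the measure $\mu$ on $\Omega$ satisfies
\[
W_2^2(\nu,\mu)\leq CN^{-2}\Ent(\nu|\mu),\qquad\Ent(\nu|\mu)\leq CN^{-2}\mathcal I(\nu|\mu).
\]
\end{lem}

\begin{proof}
Put $R=e^r$. The map $\exp:\Omega\to\Omega_R$ and its inverse are $R$-Lipschitz, and $d\vol\propto\det(X)^{-N}dX$. So it suffices to check the hypotheses of Proposition \ref{prop:lsi} for $\Phi=U+\sum_v\tr\log X_v$. The Hessian bound follows from \eqref{eq:grad}, and the second term of $\Phi$ is pluriharmonic in $g$.

For an invertible matrix $y$, let $x_1\geq\dots\geq x_N$ be the logarithms of the eigenvalues of $yy^*$. The function $x_1+\dots+x_k=2\log\|\wedge^ky\|$ is psh, and it is pluriharmonic for $k=N$. So $\sum a_ix_i$ is psh whenever $a_1\geq\dots\geq a_N$. For a smooth convex $\chi$, the sum $\sum\chi(x_i)$ is a supremum of such functions plus constants, and hence is psh.

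Apply this to $\chi(x)=x^2/2-R^{-2}e^x$, which is convex on $[-2r,2r]$, and to $y=g_u^{-1}g_v$, where $g_b=X_b^{1/2}$ on $\partial$. It shows that $\frac12\delta^2(X_u,X_v)-R^{-2}|g_u^{-1}g_v|^2$ is psh on $\mathcal O$. Given a direction $h$, put $\theta_v=h_vg_v^{-1}$, with $\theta=0$ on $\partial$. The derivative of $g_u^{-1}g_v$ is $g_u^{-1}(\theta_v-\theta_u)g_v$. The complex Hessian of $U$ is therefore at least
\[
R^{-4}\sum_{e=uv}w_e|\theta_u-\theta_v|^2\geq\lambda R^{-4}|\theta|^2\geq\lambda R^{-5}|h|^2.\qedhere
\]
\end{proof}

\section{The large $N$ limit}\label{sec:large}

\subsection{The master field}

\begin{thm}\label{thm:planar}
Fix a finite graph $\Gamma$, admissible weights $w$ and one of the ten families. Suppose that the data $A\in\p^\partial$ are bounded in operator norm and converge in law. There are a linear functional $\tau$ on polynomials, the \textbf{master field}, and a number $F$, which depend only on $\Gamma$, $w$ and the limiting law of $A$, with the following properties for $H\sim\pi$.
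\begin{enumerate}
\item In the families A, AI, AII, C and D, we have $\tr P(H,A)\to\tau(P)$ in probability for every polynomial $P$, and $F_N\to F$.
\item In the chiral families, $\tr P(H,A)\to\tau(P)$ in probability for every $P$, provided that $(H,A)$ is balanced.
\item On positive weights, $F$ is differentiable in $w$ with locally Lipschitz gradient.
\end{enumerate}
\end{thm}

\begin{rem}
Nothing is assumed about the size of the couplings. Part 3) excludes first-order phase transitions in the non-chiral families. The hypothesis in part 2) corresponds to the condition of unbroken symmetry in the orbifold equivalences of \cite{KUY}.
\end{rem}

The theorem will follow from two lemmas about a single recursion.

\subsection{One recursion for all families}

Let $\Pi$ clip the eigenvalues of each component to $[-r,r]$. It is the nearest point projection onto $\Omega$, and it preserves $\p^n$ because it is given by an odd function. A \textbf{standard Gaussian matrix} in $\p$ is $D^{-1/2}\sum_i\xi_iY_i$, with independent standard normal $\xi_i$. It is $N/\sqrt D$ times the projection to $\p$ of a normalised GUE matrix. Hence its norm has bounded moments, and is at most a constant with probability tending to one \cite{AGZ}.

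Given a step $h$ and independent $n$-tuples $G^1,\dots,G^q$ of independent standard Gaussian matrices in $\p$, define
\begin{align}\label{eq:euler}
H^{k+1}=\Pi\big(H^k-h\nabla V(H^k)+\sqrt{2h}\,G^{k+1}\big),\qquad H^0\in\Omega\cap\p^n .
\end{align}
Let $\mathsf Q(H^0)$ be the law of $H^q$. By Lemma \ref{lem:V}, $H^q$ is an approximable function of $(H^0,A,G)$, and it is the same function in all ten families.

\begin{lem}\label{lem:mix}
For every $\eps>0$ there are $h$ and $q$ such that the following hold for all large $N$, uniformly in $\|A\|\leq a$.
\begin{enumerate}
\item In class A, $W_2(\mathsf Q(H^0),\mu)\leq\eps$ for every $H^0\in\Omega$.
\item In every family, $W_2\big(\int\mathsf Q(H^0)\,\mu(dH^0),\mu\big)\leq\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $W$ be the Brownian motion in $\p^n$ whose components at time $1$ are independent standard Gaussian matrices. Consider the reflected diffusion in the convex body $\Omega\cap\p^n$,
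\begin{align}\label{eq:sde}
d\mathsf H=-\nabla V_N(\mathsf H)\,ds+\sqrt2\,dW-dK,\qquad\mathsf H(0)=H^0.
\end{align}
Here $K$ has bounded variation, and $\langle\mathsf H-y,dK\rangle\geq0$ for all $y\in\Omega\cap\p^n$. There is a unique strong solution \cite{Ta}. It is reversible for $\mu$, with Dirichlet form $D^{-1}\int|\nabla f|^2d\mu$. Appendix \ref{app:euler} shows that, for $T=qh$ and $h\leq1$,
\begin{align}\label{eq:disc}
W_2^2\big(\mathsf Q(H^0),\mathrm{Law}\,\mathsf H(T)\big)\leq C_T(h^{1/4}+N^{-2}).
\end{align}

In class A, let $\nu_0$ be uniform on $(1-\eta)H^0+\eta\Omega\subset\Omega$, where $0<\eta<1$. Let $\nu_T$ be its evolution under \eqref{eq:sde}. Since $V$ has bounded oscillation on $\Omega$, we have $\Ent(\nu_0|\mu)\leq N^2(C+n\log(1/\eta))$. A logarithmic Sobolev inequality makes entropy decay exponentially \cite{BGL}, so Lemma \ref{lem:fieldlsi} gives
\[
W_2^2(\nu_T,\mu)\leq Ce^{-cT}\big(1+\log(1/\eta)\big).
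\]
Let $L$ be the Lipschitz constant of $\nabla V$. The distance between two solutions with the same noise grows at most by the factor $e^{LT}$, because reflection can only reduce it. Thus $W_2(\mathrm{Law}\,\mathsf H(T),\nu_T)\leq C\eta e^{LT}$.

Take $\eta=e^{-(L+1)T}$, and choose $T$ so large that $W_2(\mathrm{Law}\,\mathsf H(T),\mu)\leq\eps/2$. Then choose $h$ so that the distance in \eqref{eq:disc} is at most $\eps/2$ for large $N$. This proves 1). Part 2) follows from \eqref{eq:disc} and the invariance of $\mu$.
\end{proof}

The second lemma is a version of Voiculescu's asymptotic freeness theorem, with the usual proof (see \cite{AGZ}).

\begin{lem}\label{lem:free}
Let $S$ be a deterministic, norm-bounded and balanced sequence of tuples in $\p$ which converges in law. Let $G$ be a tuple of independent standard Gaussian matrices in $\p$. Then $(S,G)$ converges in law. The limit depends on the limiting law of $S$, but not on the family.
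\end{lem}

\begin{proof}
Let $P$ be a word in $(S,G)$. By the Gaussian Poincar\'e inequality, $\tr P$ and $\tr(\gamma P)$ have variance $O(N^{-2})$. We prove by induction on the number of Gaussian letters that $\E\tr(\gamma P)\to0$, and that $\E\tr P$ has a limit independent of the family. With no Gaussian letters, this is the hypothesis.

Otherwise, integrate by parts in one Gaussian letter. This gives a sum over the other occurrences of that letter. By \eqref{eq:prop}, each term is
\[
\E\big[\tr a\,\tr b-\tr(\gamma a)\tr(\gamma b)\big]+O(1/N),
\]
where $a,b$ are the two arcs into which the pair cuts the cyclic word. In a chiral family, $\gamma^2=I$ and $\gamma$ anticommutes with every letter. For $\tr(\gamma P)$, one arc contains $\gamma$. Each product then has a factor $\pm\tr(\gamma P')$ with $P'$ a word with fewer Gaussian letters, so it tends to zero. For $\tr P$, the second product tends to zero for the same reason. The first product gives a recursion which does not involve the family.
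\end{proof}

\subsection{Universality}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
By Lemma \ref{lem:tail}, it is enough to prove convergence in law under $\mu$. Fix $P$, and note that $\tr P(\cdot,A)$ is $C$-Lipschitz on $\Omega$. Given $\eps$, choose $h,q$ as in Lemma \ref{lem:mix}.

\emph{Step 1: complex matrices.} The data are Hermitian, so they also define a Gaussian field of class A. Call its conditioned law $\mu^{\mathbb C}$. Run \eqref{eq:euler} in class A from $H^0=0$. By Lemma \ref{lem:free}, $\tr P(H^q,A)$ converges in probability to a number $\tau_\eps(P)$, which depends on the data only through their limiting law. Part 1) of Lemma \ref{lem:mix} gives
\[
\limsup_N\int|\tr P(H,A)-\tau_\eps(P)|\,d\mu^{\mathbb C}\leq C\eps .
\]
Hence $|\tau_\eps(P)-\tau_{\eps'}(P)|\leq C(\eps+\eps')$. So $\tau(P)=\lim_{\eps\to0}\tau_\eps(P)$ exists, and it is the limit in probability of $\tr P(H,A)$ under $\mu^{\mathbb C}$.

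\emph{Step 2: the other families.} Take any deterministic sequence $H^0\in\Omega\cap\p^n$ for which $(H^0,A)$ is balanced. Every subsequence has a further subsequence along which $(H^0,A)$ converges in law. Along it, run \eqref{eq:euler} twice from $H^0$, once with Gaussian matrices in $\p$ and once with Gaussian matrices in $\Herm_N$. By Lemma \ref{lem:free}, $\tr P(H^q,A)$ converges to the same number in both runs. Part 1) of Lemma \ref{lem:mix} allows every starting point, so it applies to the second run. With Step 1, it places this number within $C\eps$ of $\tau(P)$. The run in $\p$ therefore satisfies
\begin{align}\label{eq:transfer}
\limsup_N\E\,|\tr P(H^q,A)-\tau(P)|\leq C\eps .
\end{align}

Now let $H^0\sim\mu$, and suppose that $(H^0,A)$ is balanced, as is automatic when $\gamma=0$. There are countably many words, so every subsequence has a further one along which $(H^0,A)$ is almost surely balanced. The integrand is bounded, so Fatou's lemma gives \eqref{eq:transfer} for this random starting point. By part 2) of Lemma \ref{lem:mix}, the law of $H^q$ is then within $\eps$ of $\mu$. Letting $\eps\to0$ proves the convergence in law in 1) and 2).

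\emph{Step 3: the free energy.} Choose a spanning forest of $\Gamma$ with exactly one pinned vertex in each component, and let $w^0$ be the indicator of its $n$ edges. For these weights, integrating out leaves gives $Z_\Gamma=Z_M(\sigma_0)^n$, so that $F_N=0$. The weights $w^s=(1-s)w^0+sw$, $0\leq s\leq1$, form a compact admissible set. Writing $\delta_e=\delta(X_u,X_v)$, we obtain
\[
F_N=-\frac12\int_0^1\sum_e(w_e-w_e^0)\,\E_{w^s}\delta_e^2\,ds .
\]
The function $\delta_e^2$ is approximable, and Lemma \ref{lem:tail} bounds its moments uniformly in $s$ and $N$. In a non-chiral family, Step 2 thus gives a universal limit $\Delta_e(w^s)$ for $\E_{w^s}\delta_e^2$. By dominated convergence, $F_N$ has a universal limit $F$.

The same argument along any segment of weights expresses increments of $F$ as integrals of $-\frac12\Delta_e$. For 3), it remains to show that $\Delta_e$ is locally Lipschitz. In class A,
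\[
\frac{\partial}{\partial w_{e'}}\int\delta_e^2\,d\mu^{\mathbb C}=-\frac{N^2}2\mathrm{Cov}_{\mu^{\mathbb C}}(\delta_e^2,\delta_{e'}^2).
\]
This is bounded, by the Poincar\'e inequality that follows from Lemma \ref{lem:fieldlsi}.
\end{proof}

\section{Optimal estimation}\label{sec:risk}

Fix a finite rooted tree with positive weights. Put $X=I$ at the root, and draw each child from the Gaussian distribution on $M$ centred at its parent, with variance $\sigma_e^2=N/(Dw_e)$. We observe the matrices on a set $\partial$ which contains the root, and wish to estimate the matrix $X_o$ at an unobserved vertex $o$. This setting includes hierarchical models, and filtering and smoothing over a finite time horizon. The \textbf{Bayes risk} is
\[
\mathcal R_N=\inf_{\hat x}\E\,\delta^2(\hat x,X_o),
\]
where $\hat x$ runs over all measurable $M$-valued functions of the observations.

\begin{thm}\label{thm:risk}
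In each of the ten families of Definition \ref{def:ten}, $\mathcal R_N$ converges, and the limit $\mathcal R$ does not depend on the family. For every $\eps>0$ there is a randomised estimator whose risk is at most $\mathcal R+\eps$ for large $N$. It is given by the same formula in all families, and uses a number of matrix products, diagonalisations and entrywise operations which does not depend on $N$.
\end{thm}

\begin{cor}\label{cor:mean}
Fix $m\geq1$ and $t>0$. Let $x_1,\dots,x_m$ be independent Gaussian samples on $M$, with unknown mean $\bar x$ and $\sigma^2=Nt/D$. The least value of $\E\,\delta^2(\hat x,\bar x)$ among estimators that commute with congruences converges to a limit $\mathcal R(m,t)$ common to all ten families. It is attained up to $\eps$, uniformly in $\bar x$, by an estimator of the kind described in Theorem \ref{thm:risk}.
\end{cor}

No assumption is needed in the chiral case, because the true configuration is itself a sample from the posterior, and we can check directly that it is balanced.

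\begin{lem}\label{lem:bal}
Let $e^{S_1},\dots,e^{S_k}$ be independent Gaussians on $M$, centred at $I$, with fixed 't~Hooft couplings. Then $S$ is balanced.
\end{lem}

\begin{proof}
We may assume that the family is chiral. In AIII, BDI and CII, the block of each $S_j$ can be written as $uB_0u'^*$. Here $B_0$ is real diagonal, and $u,u'$ lie in $\U(p)$, $\SO(p)$ or $\Sp(p/2)$ respectively. In CI and DIII it is $uB_0u^T$ with $u\in\U(p)$, where $B_0$ is real and respectively diagonal or skew-symmetric. By invariance, the group elements may be taken Haar distributed, independent of each other and of the $B_0$.

Condition on the matrices $B_0$, whose norms we may assume bounded by Lemma \ref{lem:tail}. Then $\tr(\gamma P(S))$ is $CN^{-1/2}$-Lipschitz in the group elements, for the Hilbert--Schmidt norm. By concentration on the classical groups \cite[Theorem 5.17]{Me}, its variance is $O(N^{-2})$.

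Each block has the same conditional law as its adjoint. In DIII this follows from $(uB_0u^T)^*=(i\bar u)B_0(i\bar u)^T$, and in the other cases it is immediate. Replacing all blocks by their adjoints is conjugation by $\bigl(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\bigr)$, which changes the sign of $\gamma$. So the conditional mean is zero.
\end{proof}

We also use two results of Sturm on spaces of non-positive curvature, applied to $(M,\delta)$. For a probability measure $\nu$ with finite second moment, let $\sd(\nu)^2=\min_y\int\delta^2(y,x)\nu(dx)$, and let the \textbf{barycentre} $\mathrm b(\nu)$ be the minimiser. The \textbf{inductive mean} of $x_1,x_2,\dots$ is defined by $\mathsf m_1=x_1$ and
\[
\mathsf m_k=\mathsf m_{k-1}^{1/2}\big(\mathsf m_{k-1}^{-1/2}x_k\,\mathsf m_{k-1}^{-1/2}\big)^{1/k}\mathsf m_{k-1}^{1/2}.
\]
For independent $x_i\sim\nu$, and with $W_2$ taken for $\delta$, Theorems 4.7 and 6.3 of \cite{St} give
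\begin{align}\label{eq:sturm}
\E\,\delta^2(\mathsf m_k,\mathrm b(\nu))\leq\sd(\nu)^2/k,\qquad\delta(\mathrm b(\nu),\mathrm b(\nu'))\leq W_2(\nu,\nu').
\end{align}
With one more independent sample $x_0$, it follows that
\begin{align}\label{eq:sandwich}
\sd(\nu)^2\leq\E\,\delta^2(\mathsf m_k,x_0)\leq(1+k^{-1/2})^2\sd(\nu)^2 .
\end{align}
Note also that $\sd$ is $1$-Lipschitz for $W_2$, and that $\sd^2$ is concave in $\nu$.

\begin{proof}[Proof of Theorem \ref{thm:risk}]
\emph{Step 1: the true configuration.} A child $v$ of $u$ can be generated as $X_v=X_u^{1/2}e^{S_v}X_u^{1/2}$, where the $e^{S_v}$ are independent Gaussians centred at $I$. They form the Gaussian field in which each free vertex is joined only to a vertex pinned at $I$. By Lemma \ref{lem:bal} and Theorem \ref{thm:planar}, $S$ is balanced and has a universal limiting law.

Let $A$ and $H^\star$ be the logarithms of the observed and unobserved matrices. They are approximable functions of $S$, of norm at most $\sum_v\|S_v\|$. So $(H^\star,A)$ is also balanced, with a universal limiting law. By Lemma \ref{lem:tail}, its norm has bounded moments, and we can fix $a$ such that $\|(H^\star,A)\|\leq a$ with probability tending to one. In all expectations below, the event $\|A\|>a$ therefore contributes $o(1)$.

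Since $Z_M$ does not depend on the mean, the law of $H^\star$ given $A$ is the Gaussian field $\pi$ on the tree with $\partial$ pinned. Choose $r$ for this graph and this $a$. We use the subscript $o$ for the law of the matrix $e^{H_o}$. Then $\mathcal R_N=\E\,\sd(\pi_o)^2$. For $\|A\|\leq a$, Lemma \ref{lem:tail} gives $W_2(\pi_o,\mu_o)=o(1)$ uniformly. On $\Omega$ we have $\delta(e^{H_o},e^{H'_o})\leq C|H-H'|$.

\emph{Step 2: two universal quantities.} Fix $\eps$ and $k$, and take $h,q$ from Lemma \ref{lem:mix}. Let $y_1,\dots,y_k$ be the values of $e^{H^q_o}$ in independent runs of \eqref{eq:euler} from $0$. Let $y'_0,\dots,y'_k$ be its values in independent runs from $\Pi H^\star$. Define
\[
\mathcal R_N^+=\E\,\delta^2\big(\mathsf m_k(y_1,\dots,y_k),X_o\big),\qquad
\mathcal R_N^-=\E\,\delta^2\big(\mathsf m_k(y'_1,\dots,y'_k),y'_0\big).
\]
Both integrands are uniformly integrable, and they are approximable functions of $H^\star$, $A$ and independent Gaussian matrices. Apply Lemma \ref{lem:free} conditionally on $(H^\star,A)$, along almost surely convergent subsequences. It shows that $\mathcal R_N^\pm$ have limits $\mathcal R^\pm$ which do not depend on the family.

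\emph{Step 3: they enclose the risk in every family.} Put $\eta=\eps+k^{-1/2}$. The mean $\mathsf m_k(y_1,\dots,y_k)$ is a randomised estimator, so $\mathcal R_N\leq\mathcal R_N^+$. Given $A$, the law $\nu$ of $y'_0$ is a mixture of the laws $\mathsf Q(\Pi H^\star)_o$. By part 2) of Lemma \ref{lem:mix}, it lies within $C\eps+o(1)$ of $\pi_o$. Equation \eqref{eq:sandwich} and the concavity of $\sd^2$ give $\mathcal R_N^-\leq(1+k^{-1/2})^2\,\E\,\sd(\nu)^2$. Hence
\begin{align}\label{eq:enclose}
\mathcal R_N^--C\eta-o(1)\leq\mathcal R_N\leq\mathcal R_N^+ .
\end{align}

\emph{Step 4: they are close to each other.} It suffices to check this in class A. There, by part 1) of Lemma \ref{lem:mix}, both $\mathsf Q(0)_o$ and $\mathsf Q(\Pi H^\star)_o$ lie within $C\eps+o(1)$ of $\pi_o$. The left side of \eqref{eq:sandwich} gives $\mathcal R_N^-\geq\mathcal R_N-C\eps-o(1)$. By \eqref{eq:sturm}, the root mean square distance from $\mathsf m_k(y_1,\dots,y_k)$ to the Bayes estimator $\mathrm b(\pi_o)$ is at most $C\eta+o(1)$. So $\mathcal R_N^+\leq\mathcal R_N+C\eta+o(1)$, and $\mathcal R^+-\mathcal R^-\leq C\eta$.

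By \eqref{eq:enclose}, all limit points of $\mathcal R_N$, in all ten families, lie in one interval of length at most $C\eta$. The constant does not depend on $\eps$ or $k$, so there is a common limit $\mathcal R$, and $\mathcal R^+\leq\mathcal R+C\eta$. The estimator $\mathsf m_k(y_1,\dots,y_k)$ uses $kq$ steps of \eqref{eq:euler}. Each step needs a bounded number of operations, since the integrals in $\nabla V$ act entrywise in an eigenbasis of $H_v$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
Take the tree whose root has the single child $o$, which has $m-1$ observed children, with all weights equal to $1/t$. Inversion preserves the Gaussian centred at $I$. So congruence by $X_o^{-1/2}$ turns this model into $m$ independent samples with mean $I$. The risk of an equivariant estimator, which does not depend on $\bar x$, thus equals its risk on the tree and is at least $\mathcal R_N$. The barycentre of \eqref{eq:post} is equivariant and attains this value.

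For the last claim, move $x_1$ to $I$ by a congruence, apply the estimator of Theorem \ref{thm:risk}, and move back. A composition of congruences that fixes $I$ is a unitary conjugation preserving $\p$. Such conjugations commute with \eqref{eq:euler} and with the inductive mean, and they preserve the law of the noise. So the procedure is equivariant in law, and its risk is $\mathcal R_N^+$ for every $\bar x$.
\end{proof}

\begin{ex}
For $m=1$, the optimal equivariant estimator is the sample itself, with risk $N^{-1}\sigma^3\partial_\sigma\log Z_M$. In class A, $Z_M$ is proportional to $\sigma^Ne^{(N^3-N)\sigma^2/6}\prod_{k<N}(1-e^{-k\sigma^2})^{N-k}$ \cite{HSM}. Hence, in all ten families,
\[
\mathcal R(1,t)=\frac{t^2}3+2t^2\int_0^1\frac{x(1-x)}{e^{tx}-1}\,dx .
\]
This case involves one matrix and is also accessible to the eigenvalue methods of \cite{SHM,Sa25}.
\end{ex}

\section{Conclusion}\label{sec:conc}

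The universality observed in \cite{HSM} does not depend on a reduction to eigenvalues. For real, complex and quaternionic covariance matrices with bounded, convergent data, it holds on every finite graph and at every coupling. For optimal estimation on trees it extends to all ten families, so that SPD matrices and the Siegel domain have the same limiting risk.

Several questions remain. We do not know whether a chiral field on a graph with cycles is always balanced when its data are. Chiral spaces with blocks of unequal proportions are not covered. The constants in our estimators do not depend on $N$, but the proof makes them very large at strong coupling. Finally, we have not proved that $F$ is analytic in the couplings, or that the higher terms of the genus expansion exist.

\appendices

\section{Bounding the operator norm}\label{app:tail}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
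In this proof, gradients and Laplacians are Riemannian, for the metric $\delta$. Fix a unit vector $\xi\in\mathbb C^N$, and put $\psi(X)=\log\xi^*(X+X^{-1})\xi>0$. Along the geodesic $X^{1/2}e^{sY}X^{1/2}$, with $Y\in\p$,
\[
\psi=\log\big(\xi_+^*e^{sY}\xi_++\xi_-^*e^{-sY}\xi_-\big),\qquad\xi_\pm=X^{\pm1/2}\xi .
\]
This is the logarithm of a sum of exponentials, so it is convex in $s$. At $s=0$ we have $|\psi'|^2\leq\|Y\|^2\leq N|Y|^2$ and
\[
\psi''\leq\frac{\xi_+^*Y^2\xi_++\xi_-^*Y^2\xi_-}{\xi_+^*\xi_++\xi_-^*\xi_-}.
\]
Since $\sum_iY_i^2\leq N^2I$, it follows that $|\nabla\psi|^2\leq N$ and $\Delta\psi\leq N^2$.

The vector $(c_v)=\mathsf L^{-1}\mathbf 1$ has positive entries, by the maximum principle. Put $\psi_v=\psi(X_v)$ and $\Psi=\sum_{v=1}^nc_v\psi_v$. The gradient $\nabla_uU$ is minus the weighted sum of the initial velocities of the geodesics from $X_u$ to its neighbours. Convexity of $\psi$ therefore gives
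\[
\langle\nabla\Psi,\nabla U\rangle\geq\sum_{u=1}^nc_u\sum_{e=uv}w_e(\psi_u-\psi_v)\geq\sum_{u=1}^n\psi_u-C\geq c\Psi-C,
\]
where we used $\psi_b\leq a+\log2$ on $\partial$. Let $\mathcal L=\Delta-D\langle\nabla U,\nabla\,\cdot\,\rangle$. As $D\geq N^2/8$, we obtain
\[
\mathcal Le^{N\Psi}\leq ND\,(C-c\Psi)e^{N\Psi}.
\]
The left side has mean zero under $\pi$. The integration by parts is justified because the density has Gaussian decay, while the volume and the other factors grow at most exponentially. So $\E[(c\Psi-C)e^{N\Psi}]\leq0$. Splitting according to whether $c\Psi-C\geq1$ gives $\E e^{N\Psi}\leq e^{C'N}$, and hence $\pi(\psi_v>x)\leq e^{N(C'-c_vx)}$.

The unit sphere of $\mathbb C^N$ has a $\frac14$-net with at most $9^{2N}$ points. We have $e^{\|H_v\|}\leq\|X_v+X_v^{-1}\|\leq2\max e^{\psi_v}$, with the maximum taken over $\xi$ in this net. A union bound finishes the proof. All constants are uniform on compact sets of admissible weights, since $\mathsf L^{-1}\mathbf 1$ is continuous and positive there.
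\end{proof}

\section{The discretisation error}\label{app:euler}

We prove \eqref{eq:disc} by an argument modelled on that of Bubeck, Eldan and Lehec \cite{BEL}. Drive \eqref{eq:euler} by the increments of $W$. For $kh\leq s<(k+1)h$, put
\[
\tilde H(s)=H^k-(s-kh)\nabla V(H^k)+\sqrt2\,\big(W(s)-W(kh)\big).
\]
Let $\omega$ be the supremum of $\|\tilde H(s)-H^k\|$ over all such $s$ and all $k<q$. By Doob's inequality, each interval contributes at most $Ch^2$ to $\E\omega^4$. So $\E\omega^4\leq C_Th$.

The measure $\langle\mathsf H,dK\rangle$ is non-negative. Let $\mathcal K$ be its mass on $[0,T]$. It\^o's formula gives
\[
2\mathcal K=|\mathsf H(0)|^2-|\mathsf H(T)|^2+2nT-2\int_0^T\langle\mathsf H,\nabla V_N\rangle ds+2\sqrt2\int_0^T\langle\mathsf H,dW\rangle ,
\]
so that $\E\mathcal K^2\leq C_T$. Both $H^k$ and $(r/\omega)(\tilde H-H^k)$ lie in $\Omega\cap\p^n$. The defining property of $K$ thus yields
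\[
-\langle\mathsf H-\tilde H,dK\rangle\leq\langle\tilde H-H^k,dK\rangle\leq\frac\omega r\langle\mathsf H,dK\rangle .
\]
The noise cancels in $\mathsf e=\mathsf H-\tilde H$. Between grid times, Lemma \ref{lem:V} gives
\[
d|\mathsf e|^2\leq C\big(|\mathsf e|^2+\omega^2+N^{-2}\big)ds+\frac{2\omega}r\langle\mathsf H,dK\rangle .
\]
At grid times, $\tilde H$ is projected onto a convex set containing $\mathsf H$, so $|\mathsf e|$ does not increase. By Gr\"onwall's lemma, $|\mathsf H(T)-H^q|^2\leq C_T(\omega^2+N^{-2}+\omega\mathcal K)$. Taking expectations and using the Cauchy--Schwarz inequality proves \eqref{eq:disc}.

\end{document}
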